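\documentclass[12pt]{amsart}
\usepackage[left=1in,right=1in]{geometry}
\usepackage{amsmath,amsthm,mathtools,bm,booktabs,tabularx}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{futuredirection}[theorem]{Future Direction}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}

\begin{document}
\title[The RKHS of the Generalized Gaussian RBF measure]{A short derivation of the Reproducing Kernel Hilbert Space of the Generalized Gaussian RBF measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{Generalized Gaussian Radial Basis Function}, used as an $L^2$ weight on $\mathbf{C}^d$, defines a Hilbert space of entire functions. Singh described its orthonormal basis and its reproducing kernel in terms of hypergeometric functions.

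We derive this description from one norm formula, obtained by writing the weight as a positive sum of Gaussians. The formula identifies the space with $\ell^2$, and this gives completeness, the basis and the kernel together. The published statement needs a correction of its normalizing constant, and for $d\geq2$ it conflates a product weight with a radial one. Our proof covers both weights, in every dimension and for all parameters.
\end{abstract}
\maketitle

\section{Introduction}
Many kernel methods in machine learning are built on the \emph{Gaussian Radial Basis Function} (GRBF) $r\mapsto e^{-\sigma^2r^2}$. Its \emph{Reproducing Kernel Hilbert Space} (RKHS), in the sense of \cite{aronszajn}, was described in \cite{steinwart} and again in \cite{minh}. The following variant was proposed in \cite{karimi} for interpolation problems.

\begin{definition}
For $\sigma>0$ and $\sigma_0\geq0$, the \emph{Generalized GRBF} (GGRBF) is the function $r\mapsto\varphi(r^2)$, where
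\begin{align}\label{eq_phi}
\varphi(s)\coloneqq e^{-\sigma^2s}e^{e^{-\sigma_0^2s}-1}
=\frac1e\sum_{l=0}^\infty\frac{e^{-t_ls}}{l!},
\qquad t_l\coloneqq\sigma^2+l\sigma_0^2.
\end{align}
\end{definition}

The second expression is just the exponential series. The choice $\sigma_0=0$ returns the GRBF.

Singh \cite[Theorems 3.4 and 3.5]{singh} gave an orthonormal basis and the reproducing kernel for the space of entire functions that are square integrable against the GGRBF. (See also \cite{singhjournal}; our numbering and comments refer to \cite{singh}.) His proof is modelled on \cite{steinwart}. It bounds the point evaluations, checks orthogonality and totality of the monomials in one and then in several variables, and verifies the two kernel axioms by further integrations. One can also reach the result through the general theory of weighted spaces of holomorphic functions \cite{hall,abreu,bommier}.

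Here we compute a single integral, the norm of an arbitrary entire function, and do everything else in $\ell^2$. The idea of working from a formula for the norm in terms of Taylor coefficients is due to Bargmann \cite[\S1]{bargmann}, who treated the Gaussian weight. The expansion \eqref{eq_phi} is used for a one-variable moment in \cite[Lemma 3.3]{singh}. Our contribution is to combine the two, applying \eqref{eq_phi} directly in $d$ variables. Each term of the expansion separates the variables, and its first term supplies the only estimate that is needed.

The theorems of \cite{singh} are not correct exactly as printed. A factor $2^d$ is lost, and the measure is defined as a radial one but integrated as a product. We fix the constant and treat both measures. For the product measure we obtain precisely the formulas of \cite{singh}, and for the radial measure we obtain the formulas that must replace them.

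Section~\ref{sec_prelim} sets up the notation, and Section~\ref{sec_space} contains the whole proof. Section~\ref{sec_comparison} compares the statement and the proof with earlier ones, and Section~\ref{sec_future} records a question.

\section{Notation \& Preliminaries}\label{sec_prelim}
\subsection{Hypergeometric Function Notation}
Let $(x)_l=x(x+1)\cdots(x+l-1)$, so that $(x)_l/(x+1)_l=x/(x+l)$ for $x>0$. For an integer $k\geq0$, put as in \cite{singh}
\[
\mathcal{F}_{k,x,1}\coloneqq
{}_{k+1}F_{k+1}\left[\genfrac{}{}{0pt}{}{x,\ldots,x}{x+1,\ldots,x+1}\,;1\right]
=\sum_{l=0}^\infty\frac1{l!}\left(\frac{x}{x+l}\right)^{k+1},
\qquad \mathcal{F}_{k,\infty,1}\coloneqq e.
\]
We need only $x=\hat\sigma\coloneqq\sigma^2/\sigma_0^2\in(0,\infty]$, and we abbreviate
\begin{align}\label{eq_F}
\mathcal{F}_k\coloneqq\mathcal{F}_{k,\hat\sigma,1}
=\sum_{l=0}^\infty\frac1{l!}\left(\frac{\sigma^2}{t_l}\right)^{k+1}.
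\end{align}
Since $t_0=\sigma^2\leq t_l$, we have $1\leq\mathcal{F}_k\leq e$.

\subsection{Field Notation}
Let $\mathbf{W}=\{0,1,2,\ldots\}$. For $\bm{z}\in\mathbf{C}^d$ and $n\in\mathbf{W}^d$ we write
\[
|\bm{z}|^2=\sum_j|z_j|^2,\qquad \bm{z}^n=\prod_jz_j^{n_j},\qquad n!=\prod_jn_j!,\qquad |n|=\sum_jn_j.
\]
Sums over $n$ run through $\mathbf{W}^d$, and $\ell^2$ is the complex Hilbert space $\ell^2(\mathbf{W}^d)$. Lebesgue measure on $\mathbf{C}^d$ is denoted by $dV$.

\subsection{Tensor Product Notation}
For functions $f_1,\ldots,f_d$ of one variable, $f_1\otimes\cdots\otimes f_d$ is the function $\bm{z}\mapsto f_1(z_1)\cdots f_d(z_d)$.

\subsection{Preliminaries}
\begin{definition}
A Hilbert space $H$ of functions on a set $X$ is an \emph{RKHS} if every evaluation $f\mapsto f(x)$ is continuous. A function $K$ on $X\times X$ is its \emph{reproducing kernel} if $K(\cdot,x)\in H$ and $\langle f,K(\cdot,x)\rangle=f(x)$ for all $x\in X$ and $f\in H$.
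\end{definition}

We use one fact from complex analysis: the entire functions on $\mathbf{C}^d$ are exactly the sums of power series $\sum_na_n\bm{z}^n$ that converge absolutely at every point, and the sum determines the coefficients. From integration theory we use Tonelli's theorem and Euler's integral $\int_0^\infty s^ke^{-ts}\,ds=k!/t^{k+1}$ for $t>0$ and $k\in\mathbf{W}$.

\section{Function space}\label{sec_space}
Fix $d\geq1$, $\sigma>0$ and $\sigma_0\geq0$. Let
\[
d\mu(\bm{z})\coloneqq\omega\left(|z_1|^2,\ldots,|z_d|^2\right)dV(\bm{z}),
\]
where $\omega$ is either the product weight or the radial weight below. To each we attach positive numbers $\lambda_n$:
\begin{align}
\omega(\bm{s})&=\varphi(s_1)\cdots\varphi(s_d),
&\lambda_n&\coloneqq\frac{\sigma^{2|n|}}{n!\,\mathcal{F}_{n_1}\cdots\mathcal{F}_{n_d}};\tag{P}\label{P}\\
\omega(\bm{s})&=\varphi(s_1+\cdots+s_d),
&\lambda_n&\coloneqq\frac{\sigma^{2|n|}}{n!\,e^{d-1}\mathcal{F}_{|n|+d-1}}.\tag{R}\label{R}
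\end{align}
The two cases coincide if $d=1$ or $\sigma_0=0$. In either case, let $H=H_{\sigma,\sigma_0,\mathbf{C}^d}$ be the space of entire functions in $L^2(\mu)$, with the inner product
\begin{align}\label{eq_inner}
\langle f,g\rangle\coloneqq\left(\frac{e\sigma^2}{\pi}\right)^d\int_{\mathbf{C}^d}f\,\overline{g}\,d\mu.
\end{align}

\begin{lemma}\label{lem_norm}
Every entire function $f(\bm{z})=\sum_na_n\bm{z}^n$ satisfies
\[
\|f\|^2=\sum_n\frac{|a_n|^2}{\lambda_n},
\]
where both sides are allowed to be infinite.
\end{lemma}
\begin{proof}
Put $z_j=\sqrt{s_j}\,e^{2\pi i\theta_j}$ with $\bm{s}\in(0,\infty)^d$ and $\bm\theta\in[0,1)^d$, so that $dV=\pi^d\,d\bm\theta\,d\bm{s}$. For fixed $\bm{s}$, the series of $f$ is an absolutely convergent Fourier series in $\bm\theta$. Multiplying it by its conjugate and integrating term by term gives $\int|f|^2\,d\bm\theta=\sum_n|a_n|^2\bm{s}^n$. By Tonelli's theorem,
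\[
\|f\|^2=\sum_n|a_n|^2m_n,\qquad m_n\coloneqq(e\sigma^2)^d\int_{(0,\infty)^d}\bm{s}^n\omega(\bm{s})\,d\bm{s}.
\]
In case \eqref{R}, we insert the positive series \eqref{eq_phi} and use \eqref{eq_F}:
\[
m_n=e^{d-1}\sigma^{2d}\sum_{l=0}^\infty\frac1{l!}\prod_{j=1}^d\int_0^\infty s^{n_j}e^{-t_ls}\,ds
=e^{d-1}\sigma^{2d}\sum_{l=0}^\infty\frac{n!}{l!\,t_l^{|n|+d}}
=\frac1{\lambda_n}.
\]
In case \eqref{P}, both $m_n$ and $\lambda_n$ are products of their one-variable versions, so $m_n=1/\lambda_n$ follows from the last display with $d=1$.
\end{proof}

\subsection{Orthonormal Basis}
\begin{theorem}\label{thm_basis}
The space $H$ is a Hilbert space, and the functions $\mathbf{e}_n(\bm{z})\coloneqq\sqrt{\lambda_n}\,\bm{z}^n$, $n\in\mathbf{W}^d$, form an orthonormal basis of it. In case \eqref{P}, this basis consists of the tensor products $\mathbf{e}_{n_1}\otimes\cdots\otimes\mathbf{e}_{n_d}$ of the one-variable functions
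\[
\mathbf{e}_k(z)=\sqrt{\frac{\sigma^{2k}}{k!\,\mathcal{F}_{k,\hat\sigma,1}}}\;z^k,\qquad k\in\mathbf{W}.
\]
\end{theorem}
\begin{proof}
Since $\mathcal{F}_k\geq1$, we have $\lambda_n\leq\sigma^{2|n|}/n!$, and hence
\begin{align}\label{eq_bound}
\sum_n|\mathbf{e}_n(\bm{z})|^2\leq e^{\sigma^2|\bm{z}|^2}.
\end{align}
For $c\in\ell^2$, the power series $Uc\coloneqq\sum_nc_n\mathbf{e}_n$ therefore converges absolutely at every point, by the Cauchy--Schwarz inequality, and so defines an entire function. Lemma~\ref{lem_norm} shows that $\|Uc\|=\|c\|_{\ell^2}$. It also shows that each $f=\sum_na_n\bm{z}^n\in H$ equals $Uc$ with $c=(a_n/\sqrt{\lambda_n})_n\in\ell^2$.

Thus $U$ is a linear isometry of $\ell^2$ onto $H$, and it preserves inner products by polarization. So $H$ is complete, and the image $(\mathbf{e}_n)_n$ of the standard basis of $\ell^2$ is an orthonormal basis. The tensor product form is read off from \eqref{P}.
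\end{proof}

The same map $U$ gives the kernel.

\begin{theorem}\label{thm_kernel}
The space $H$ is an RKHS. Its reproducing kernel is the absolutely convergent series
\[
K(\bm{z},\bm{w})=\sum_n\lambda_n\,\bm{z}^n\,\overline{\bm{w}}^{\,n},
\]
and $|f(\bm{w})|\leq e^{\sigma^2|\bm{w}|^2/2}\|f\|$ for all $f\in H$ and $\bm{w}\in\mathbf{C}^d$.
\end{theorem}
\begin{proof}
By \eqref{eq_bound}, the sequence $b=(\overline{\mathbf{e}_n(\bm{w})})_n$ lies in $\ell^2$, so $K(\cdot,\bm{w})=Ub\in H$. For $f=Uc$,
\[
\langle f,K(\cdot,\bm{w})\rangle=\langle c,b\rangle_{\ell^2}=\sum_nc_n\mathbf{e}_n(\bm{w})=f(\bm{w}).
\]
In particular $|f(\bm{w})|\leq\|b\|_{\ell^2}\|f\|\leq e^{\sigma^2|\bm{w}|^2/2}\|f\|$.
\end{proof}

\section{Results Comparison}\label{sec_comparison}
\subsection{Comparison of statements}
In case \eqref{P}, the basis and the kernel above are those of \cite[Theorems 3.4 and 3.5]{singh}. The bound in Theorem~\ref{thm_kernel} also contains \cite[Lemma 3.1 and Corollary 3.2]{singh}, with an explicit constant.

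Two discrepancies in \cite{singh} are only notational. The definition of the measure has $\sigma_0$ where the proofs have $\sigma_0^2$. Also, $\hat\sigma$ denotes $\sigma_0^2/\sigma^2$ in Lemma 3.3 there but $\sigma^2/\sigma_0^2$ in Theorem 3.5, and the latter is the right value. The next two examples show that our remaining changes are forced.

\begin{example}[The constant]
The constant in the inner product of \cite{singh} is $(e\sigma^2/2\pi)^d$. With this choice, for $d=1$ and $\sigma_0=0$, the function $\mathbf{e}_0=e^{-1/2}$ has squared norm
\[
\frac{e\sigma^2}{2\pi}\cdot\frac1e\cdot\frac{\pi}{\sigma^2}=\frac12.
\]
This is why we use \eqref{eq_inner}. If the constant of \cite{singh} is kept, the inner product is divided by $2^d$. The basis and kernel formulas then hold with $2^d\lambda_n$ in place of $\lambda_n$, and the pointwise bound gains a factor $2^{d/2}$.
\end{example}

\begin{example}[The measure]
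The measure defined in \cite{singh} is \eqref{R}, while the proofs there factor it as in \eqref{P}. Let $d\geq2$ and $\sigma_0>0$. The ratio $\lambda_{(1,1,0,\ldots,0)}/\lambda_{(2,0,\ldots,0)}$ equals $2$ in case \eqref{R} and $2\mathcal{F}_0\mathcal{F}_2/\mathcal{F}_1^2$ in case \eqref{P}. The Cauchy--Schwarz inequality applied to \eqref{eq_F} gives $\mathcal{F}_1^2<\mathcal{F}_0\mathcal{F}_2$, strictly because the $t_l$ are distinct. Hence no normalizing constant makes the product formulas valid for the radial measure. By Theorem~\ref{thm_kernel} and the multinomial theorem, the kernel of the radial measure is
\[
K(\bm{z},\bm{w})=e^{1-d}\sum_{k=0}^\infty
\frac{\sigma^{2k}\left(z_1\overline{w_1}+\cdots+z_d\overline{w_d}\right)^k}{k!\,\mathcal{F}_{k+d-1,\hat\sigma,1}}.
\]
\end{example}

\subsection{Comparison of proofs}
Apart from Singh's own, we know of no proof written for the GGRBF weight. The natural competitor is the standard argument for rotation-invariant weights, specialized to \eqref{eq_phi}. Table~\ref{tab_steps} lists its steps and what replaces them here. The first four are all settled by the isometry $U$.

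\begin{table}[ht]
\caption{Steps of the standard argument and their replacements}\label{tab_steps}
\small
\begin{tabularx}{\textwidth}{@{}lLL@{}}
\toprule
\textsc{Step}&\textsc{Standard argument}&\textsc{Section~\ref{sec_space}}\\
\midrule
Bounded evaluations&Mean value property on polydiscs \cite[Theorem 2.2]{hall}&Cauchy--Schwarz in $\ell^2$\\
\addlinespace
Completeness of $H$&Locally uniform limits of Cauchy sequences \cite[Theorem 2.2]{hall}&Completeness of $\ell^2$\\
\addlinespace
Totality of monomials&Truncation of the domain and passage to the limit \cite[\S3.1]{hall}&Standard basis of $\ell^2$\\
\addlinespace
Kernel formula&Riesz representation and expansion in a basis \cite[Theorems 2.3, 2.4]{hall}&One inner product in $\ell^2$\\
\addlinespace
Radial moments&Integrals of monomials over the sphere, then a radial integral \cite[\S2]{bommier}&Euler's integral, term by term in \eqref{eq_phi}\\
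\bottomrule
\end{tabularx}
\end{table}

The most compact general treatment we know is \cite[Proposition 1]{abreu}, which also bounds evaluations by the Cauchy--Schwarz inequality. It concerns one variable, takes the completeness of the space as given, assumes that the kernel series converges, and proves totality by truncation. Section~\ref{sec_space} works in all dimensions, proves completeness and convergence, and needs no separate totality argument. For the pure Gaussian, $\sigma_0=0$, our proof reduces in substance to Bargmann's, and we claim no simplification of that case.

\section{Future Directions}\label{sec_future}
Singh \cite{singh} proposes to study composition operators on $H$. Let $\|f\|_{\mathrm{Fock}}^2=\sum_nn!\,\sigma^{-2|n|}|a_n|^2$ be the squared norm of the Fock space with weight $(\sigma^2/\pi)^de^{-\sigma^2|\bm{z}|^2}$. Lemma~\ref{lem_norm} and $1\leq\mathcal{F}_k\leq e$ give
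\[
\|f\|_{\mathrm{Fock}}^2\leq\|f\|^2\leq e^d\|f\|_{\mathrm{Fock}}^2.
\]
So $H$ is the Fock space with an equivalent norm. Its bounded and its compact composition operators are therefore those of the Fock space, which were classified in \cite{carswell}.

\begin{futuredirection}
Equivalence of norms does not determine operator norms or adjoints. How do these depend on $\sigma_0$ for a bounded composition operator on $H$?
\end{futuredirection}

\end{document}
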